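# Nonparametric causal structure learning at the cost of one mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonparametric PC algorithms usually restrict every marginal distribution that is tested. We show that it suffices to restrict the mechanisms, that is, the conditional densities of the variables given their parents. Let $r_n$ be the index of resolvability of a single mechanism in squared Hellinger distance. For graphs of bounded degree whose variables are not nearly deterministic, a variant of PC-stable recovers the equivalence class once the faithfulness margin exceeds a multiple of $r_n+(\log p)/n$. We prove that this order cannot be improved in general. The result admits margins $n^{-v}$ with $v$ arbitrarily close to 1, against $v<1/4$ in Chakraborty and Shojaie (2021), and for additive mechanisms the exponent does not depend on the degree. A second bound allows the degree to grow polynomially. We also show that the theorem of Chakraborty and Shojaie fails without a restriction of this kind, and we extend our guarantee to FCI-stable.

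## 1. Introduction

A directed acyclic graph (DAG) model builds a joint distribution from one conditional density per variable. We call these densities its *mechanisms*. The PC and FCI algorithms (Spirtes et al., 2000) and their order-independent versions (Colombo and Maathuis, 2014) recover the equivalence class of the graph from conditional independence tests. Their consistency when the dimension $p$ exceeds the sample size $n$ was first proved for Gaussian data (Kalisch and Bühlmann, 2007; Colombo et al., 2012). Harris and Drton (2013) extended the result for PC to Gaussian copulas.

Chakraborty and Shojaie (2021), henceforth CS, base the tests on the conditional distance covariance (CdCov) of Wang et al. (2015). Their main result, Theorem 3.3, asserts consistency for sub-Gaussian variables, polynomially growing $p$ and degree, and a strong faithfulness margin $n^{-v}$ with $v<1/4$. It places no restriction on the mechanisms. In Section 3.3 we show that no estimator is consistent in that generality, in line with the hardness of conditional independence testing (Shah and Peters, 2020; Sutherland, 2026).

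Other guarantees for nonparametric PC algorithms assume smoothness of all tested marginals. For maximum degree $q$, Jamshidi et al. (2024) require densities bounded below, with Hölder exponent above $1+q/2$. They need a sample of order $(q\log p)^2/\gamma^2$, where $\gamma$ is a margin in conditional mutual information. Gao et al. (2025) use the test of Neykov et al. (2021) to learn poly-forests, for which one conditioning variable suffices. A separate literature identifies the DAG itself from additive noise together with an ordering condition (Bühlmann et al., 2014; Kang et al., 2026).

Modeling assumptions, such as additivity, are naturally made on the mechanisms. They do not survive marginalization or conditioning on descendants, so they say little about the distributions that PC tests. We introduce an algorithm, mixPC, that exploits such assumptions nevertheless. Our main results are as follows.

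1. For bounded degree, and under a mild non-determinism condition, a margin of order $r_n+(\log p)/n$ suffices (Theorem 3.3). The margin is needed only for vertices at distance at most two. No smoothness, moment or correlation decay condition is imposed.
2. Under the tail and faithfulness conditions of CS, the degree may grow polynomially and non-determinism is not needed (Theorem 3.4). For mechanisms of nearly parametric complexity, this covers all degrees and margins claimed by CS, and more (Corollary 3.5).
3. The order $r_n+(\log p)/n$ is optimal, and the non-determinism condition in the first result cannot be dropped (Theorems 3.7 and 3.8).

The key step is to estimate every low-dimensional marginal at the rate of one mechanism. A marginal may depend on all $p$ mechanisms. However, it is an average of conditional densities given a Markov blanket, these involve only a few mechanisms, and the sample itself supplies the points to average over.

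Several ingredients are borrowed. Averaging known conditional densities is the Rao–Blackwell device of Gelfand and Smith (1990), and its analysis is a soft covering argument (Han and Verdú, 1993). We choose among candidate averages by rho-estimation (Baraud and Birgé, 2018), and we measure complexity as in Barron and Cover (1991). Markov blanket locality was used for discrete factor graphs by Abbeel et al. (2006), and for approximating marginals of models with a prescribed graph by Cui et al. (2024).

Section 2 fixes notation. Section 3 presents the algorithms and the theorems, and Section 4 applies them to specific models. The proofs are in Section 5, and Section 6 discusses limitations.

## 2. Background

### 2.1. Preliminaries on graphical modeling

Let $\mathcal G$ be a DAG on $V=\{1,\dots,p\}$, with $p\ge2$. We write $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{an}$ for parents, children and ancestors, and count a vertex among its own ancestors. Let $q$ be the maximum degree, with $q=1$ for the empty graph, and let $\kappa=\max_j|\mathrm{an}(j)|$.

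Densities are taken with respect to products of a fixed $\sigma$-finite Borel measure on $\mathbb R$. Lebesgue measure plus counting measure on the integers covers continuous and categorical data together. The vector $X$ has density
$$s(x)=\prod_{j\in V}f_j(x_j\mid x_{\mathrm{pa}(j)}).$$
We write $s_A$ for the density of $X_A$, and $s(x_j\mid x_U)$ for conditional densities. We observe independent copies $X^1,\dots,X^n$, and take $n$ even.

The target is the completed partially directed acyclic graph (CPDAG) of $\mathcal G$, which represents its Markov equivalence class. Appendix A recalls the PC-stable algorithm. Its oracle version answers queries by d-separation, and the largest conditioning set it uses has size $m\in\{q-1,q\}$.

### 2.2. Conditional distance covariance and Hellinger distance

Outside Section 4, the constant $C$ and the constants in $\lesssim$ are universal. The squared Hellinger distance is $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

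For distinct $a,b\notin S$, CS measure dependence by $\rho(a,b\mid S)=\mathbb E\,\mathrm{CdCov}^2(X_a,X_b\mid X_S)$. By Plancherel's theorem,
$$\rho(a,b\mid S)=4\iint\mathbb E\big[\mathrm{Cov}(1\{X_a\le x\},1\{X_b\le y\}\mid X_S)^2\big]\,dx\,dy,$$
where the integral is with respect to Lebesgue measure. Let $\rho_u$ be the same expression with the integral restricted to $[-u,u]^2$.

We work with the squared distance to conditional independence,
$$\eta(a,b\mid S)=\inf\big\{h^2(s_{\{a,b\}\cup S},g):\ X_a\perp\!\!\!\perp X_b\mid X_S\text{ under the density }g\big\}.\tag{2.1}$$
The next lemma converts a margin in $\rho$ into a margin in $\eta$, losing at most a logarithm.

**Lemma 2.1.** (a) *For Borel sets $E,F$,*
$$\mathbb E\big[\mathrm{Cov}(1_E(X_a),1_F(X_b)\mid X_S)^2\big]\le72\,\eta(a,b\mid S).$$
*In particular, $\rho_u\le1152\,u^2\eta$.*

(b) *If $\mathbb E\exp(X_j^2/\sigma^2)\le2$ for $j=a,b$, then $\rho-\rho_u\le12\sigma^2e^{-u^2/(2\sigma^2)}$.*

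## 3. Methodology and Theory

### 3.1. The Mixture PC Algorithm in High Dimensions

A *dictionary* $\mathcal D$ is a countable set of conditional densities $g(x\mid z)$, where $x\in\mathbb R$ and the dimension of $z$ depends on $g$. Each has a length $L(g)$, and $\sum_ge^{-L(g)}\le1$. The dictionary is chosen by the statistician and may depend on $n$. The index of resolvability of the mechanisms is
$$r_n=\max_{j\in V}\ \min_{g\in\mathcal D}\Big\{\mathbb E\,h^2\big(f_j(\cdot\mid X_{\mathrm{pa}(j)}),\,g(\cdot\mid X_{\mathrm{pa}(j)})\big)+\frac{L(g)}n\Big\}.\tag{3.1}$$
The minimum is over elements with $|\mathrm{pa}(j)|$ conditioning arguments, which we assume exist. It is attained because only finitely many lengths lie below any bound. Put
$$R_n=r_n+\frac{q\log p}n.$$

If the mechanisms lie in a class with a Hellinger $\epsilon$-cover of size $e^{H(\epsilon)}$, that cover gives $r_n\le\epsilon^2+H(\epsilon)/n$. This is the usual rate for estimating one member of the class. Dictionaries $\mathcal D_1,\mathcal D_2,\dots$ can be merged by adding $2\log(i+1)$ to the lengths in $\mathcal D_i$, so the class need not be known.

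Fix a nonempty $A\subseteq V$. A *description* $d$ consists of sets $A\subseteq B\subseteq J\subseteq V$ and, for each $j\in J$, a set $\pi_j\subseteq V\setminus\{j\}$ and an element $g_j\in\mathcal D$ with $|\pi_j|$ conditioning arguments. Its boundary, length and kernel are
$$\partial d=\Big(J\cup\bigcup_{j\in J}\pi_j\Big)\setminus B,\qquad L(d)=\sum_{j\in J}\{L(g_j)+(|\pi_j|+3)\log p\},$$
$$K_d(x_A\mid x_{\partial d})=\frac{\int\prod_{j\in J}g_j(x_j\mid x_{\pi_j})\,dx_{B\setminus A}}{\int\prod_{j\in J}g_j(x_j\mid x_{\pi_j})\,dx_B}.\tag{3.2}$$
Where the denominator is $0$ or $\infty$, let $K_d$ be a fixed density. Each vertex of $J$ has $p$ possible labels and is either in $B$ or not. Hence $\sum_de^{-L(d)}\le\sum_{l\ge1}(2/p^2)^l\le1$.

The first half of the sample turns each description into a candidate density,
$$\bar s_d(x_A)=\frac2n\sum_{i\le n/2}K_d(x_A\mid X^i_{\partial d}).$$
The second half selects a candidate. With $0/0=0$, define
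$$T(d,d')=\sum_{i>n/2}\frac{\sqrt{\bar s_{d'}}-\sqrt{\bar s_d}}{\sqrt{\bar s_{d'}}+\sqrt{\bar s_d}}(X_A^i),\qquad\Upsilon(d)=32L(d)+\sup_{d'}\{T(d,d')-32L(d')\}.$$
Let $\hat d$ be the first description, in a fixed enumeration, with $\Upsilon(\hat d)\le\inf\Upsilon+1$, and set $\hat s_A=\bar s_{\hat d}$.

Define $\hat\eta(a,b\mid S)$ by substituting $\hat s_{\{a,b\}\cup S}$ in (2.1). The **mixPC algorithm** with threshold $\xi$ is PC-stable with independence declared exactly when $\hat\eta(a,b\mid S)\le\xi$. Its only inputs are the data, the dictionary and $\xi$.

The analysis involves one more quantity. Let $\Omega_n\ge1$ be any number for which there are functions $w_j\ge0$ with
$$\int w_j\le\Omega_n,\qquad\mathbb P\big\{s(X_j\mid X_{V\setminus\{j\}})>w_j(X_j)\big\}\le\frac1n\qquad(j\in V).\tag{3.3}$$
Roughly, $\Omega_n$ counts the values of one variable that the other variables can tell apart. For categorical data it can be taken to be the largest number of categories. For continuous data with light tails, it is large only under nearly deterministic relations.

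We begin with a deviation bound for a single marginal.

**Theorem 3.1.** *For every nonempty $A\subseteq V$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$h^2(\hat s_A,s_A)\lesssim\min\Big\{q|A|R_n+\frac{(2\Omega_n)^{|A|}}n,\ \kappa|A|R_n\Big\}+\frac tn.$$

The corresponding uniform bound is stated in terms of
$$\varepsilon_n=\min\Big\{q^2R_n+\frac{(2\Omega_n)^{q+2}}n,\ q\kappa R_n\Big\}.$$

**Theorem 3.2.** *For $t\ge1$, with probability at least $1-e^{-t}$, every triple $(a,b,S)$ with $|S|\le q$ satisfies*
$$\big(\sqrt{\hat\eta(a,b\mid S)}-\sqrt{\eta(a,b\mid S)}\big)^2\le C(\varepsilon_n+t/n).$$

To recover the graph we use a Hellinger form of restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013).

**(B1)** If $a$ and $b$ are adjacent or have a common neighbor, $|S|\le q$, and $S$ does not d-separate them, then $\eta(a,b\mid S)\ge\gamma$.

The following is our main result.

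**Theorem 3.3.** *Assume (B1), and let $t\ge1$. If*
$$C(\varepsilon_n+t/n)\le\xi\le\gamma/5,$$
*then mixPC returns the CPDAG of $\mathcal G$ with probability at least $1-e^{-t}$.*

When $q$ and $\Omega_n$ are bounded, $\varepsilon_n$ has the order of $r_n+(\log p)/n$.

Next we consider conditions (A1) and (A5) of CS, with the restriction on the rate of the margin removed.

**(B2)** For a constant $\sigma\ge1$, $\mathbb E\exp(X_j^2/\sigma^2)\le2$ for all $j$.

**(B3)** If $|S|\le m$ and $S$ does not d-separate $a$ and $b$, then $\rho(a,b\mid S)\ge\lambda$, where $0<\lambda\le1$.

Since (B3) applies to all pairs, it bounds the number of ancestors. This makes the second expression in $\varepsilon_n$ useful, whatever the value of $\Omega_n$.

**Theorem 3.4.** *Assume (B2) and (B3), and put $u^2=2\sigma^2\log(24\sigma^2/\lambda)$. Then*
$$q\le2u^2/\lambda,\qquad\kappa\le1+2u^2/\lambda,$$
*and the conclusion of Theorem 3.3 holds with $\gamma=\lambda/(2304u^2)$.*

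**Corollary 3.5.** *Let the model vary with $n$. Assume (B2) and (B3) with $\lambda^{-1}=O(n^v)$ for some $v>0$, and take $\xi=n^{-v}/\log^2n$. Then mixPC returns the CPDAG with probability tending to one in each of the following cases.*

(i) *$(2\Omega_n)^q=n^{o(1)}$, and $r_n+(\log p)/n=O(n^{-\alpha})$ for some $\alpha>v$.*

(ii) *$r_n\le q\,n^{-1+o(1)}$, $\log p=n^{o(1)}$, $q=O(n^\omega)$, and $v<\max\{1/4,\ 1/2-\omega\}$.*

Case (i) allows any $v<1$ for sufficiently simple mechanisms, and allows $\log p$ to be a power of $n$. Case (ii) places no restriction on the degree when $v<1/4$.

### 3.2. The Mixture FCI Algorithm in High Dimensions

Now partition $V$ into observed, latent and binary selection vertices $V_X$, $V_L$ and $V_T$. The data follow the law $Q$ of $X_{V_X}$ given that all selection variables equal 1. Let $\nu>0$ be the probability of this event. We define $\eta$ and $\Omega_n$ from $Q$, and $p$, $q$ and $R_n$ from the full DAG.

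Treat the selection variables as observed constants, and use only descriptions whose boundary avoids $V_L$. Latent variables then occur only as variables of integration in (3.2). Upper bounds on $|V_L|$ and $|V_T|$ suffice, since unused labels merely add candidates; in that case $p$ counts all labels. The **mixFCI algorithm** is FCI-stable with the resulting tests.

Let $q'$ be the largest size of a conditioning set in the oracle run. Recall that the moral graph joins vertices that are adjacent or share a child. We assume the following.

**(C1)** If the oracle run queries $(a,b,S)$, and $S\cup V_T$ does not d-separate $a$ and $b$, then $\eta(a,b\mid S)\ge\gamma$.

**(C2)** Every connected component of the subgraph of the moral graph induced by $V_L$ has at most $\ell$ vertices, where $\ell\ge1$.

**Theorem 3.6.** *Assume (C1) and (C2), and let $t\ge1$. If*
$$C\Big\{\frac{(q'+2)q^3\ell}{\nu}R_n+\frac{(2\Omega_n)^{q'+2}+t}n\Big\}\le\xi\le\frac\gamma5,$$
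*then, with probability at least $1-e^{-t}$, mixFCI returns the partial ancestral graph produced by the oracle FCI-stable algorithm.*

### 3.3. Lower Bounds

The first lower bound shows that both $r_n$ and $(\log p)/n$ are needed. Estimators may be randomized.

**Theorem 3.7.** *There is a universal $c_0>0$ with the following property. Let $N\ge1$, $p\ge3$ and*
$$0<\lambda\le\min\Big\{c_0,\ \frac{\log(N\lfloor p/3\rfloor)}{4n}\Big\}.$$
*There are a dictionary and a finite family of models on $[-1,1]^p$ such that:*

- *every member has $q=2$, $\kappa\le3$, $\Omega_n=19$ and $r_n\le\log(N+2)/n$;*
- *every member satisfies (B3) for conditioning sets of all sizes, and (B1) with $\gamma=\lambda/1152$;*
- *every estimator of the skeleton errs with probability at least $1/4$ under some member.*

By Theorem 3.3, a margin $\lambda\ge C\log(Np)/n$ suffices for all models with the first two properties. The two bounds therefore match up to a constant.

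**Remark 3.1.** Take $p=3$, $\lambda=c_0$ and $N\ge e^{4c_0n}$. Every sequence of members satisfies the distributional conditions (A1) and (A3)–(A5) of CS. Their Theorem 3.3 therefore fails as stated, for any choice of bandwidth and threshold based on $n$, $\lambda$ and the data. The gap is in the proof of their concentration bound, which treats a kernel-smoothed statistic as an unbiased average of independent terms.

The second lower bound shows that $\varepsilon_n$ cannot be replaced by a multiple of $R_n$, even at bounded degree.

**Theorem 3.8.** *Let $p=n^2+2$. There are a dictionary and a finite family of models with $q=3$, $r_n\le\log(3p)/n$ and $\Omega_n,\kappa\lesssim n^2$, all satisfying (B1) with $\gamma=1/1152$, such that every estimator of the skeleton errs with probability at least $1/4$ under some member.*

## 4. Examples

Constants here may depend on $M$ and $\beta$, and also on $q$ when it is fixed. We use the classical fact that a $\beta$-Hölder ball on $[0,1]^D$ has sup-norm entropy $O(\epsilon^{-D/\beta})$.

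**Example 4.1 (Additive structural equations).** Fix $q$, and let
$$X_j=\sum_{i\in\mathrm{pa}(j)}\phi_{ji}(X_i)+\sigma_je_j.\tag{4.1}$$
The $e_j$ are independent standard normal variables, the $\sigma_j\in[1/M,M]$ are unknown, and the $\phi_{ji}$ lie in the ball of radius $M$ of the Hölder space $C^\beta(\mathbb R)$. Then (B2) holds, and $\mathbb P(|X_j|>u)\le1/\{(q+1)n\}$ for some $u\asymp\sqrt{\log n}$.

The squared Hellinger distance between two such normal mechanisms is at most a constant times the sum of the squared differences of their means and standard deviations. Covering the components on $[-u,u]$, and the $\sigma_j$ by a grid, gives
$$r_n\lesssim\inf_{0<\epsilon<1}\{\epsilon^2+u\epsilon^{-1/\beta}/n\}=n^{-2\beta/(2\beta+1)+o(1)}.$$

Changing $x_j$ multiplies the mechanism of a child $i$ by at most $e^{C(1+|x_i|)}$. Thus (3.3) holds with $w_j=e^{Cu}1_{[-u,u]}$, and $\Omega_n=n^{o(1)}$. For polynomial $p$, Corollary 3.5(i) gives consistency whenever
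$$v<\frac{2\beta}{2\beta+1}.$$
This exponent does not depend on $q$. It equals $2/3$ for Lipschitz components and exceeds $1/4$ for all $\beta>1/6$.

**Example 4.2 (General smooth mechanisms).** Fix $q$. Let the variables take values in $[0,1]$, and let each $f_j\ge1/M$ have $\beta$-Hölder norm at most $M$. Then $\Omega_n=M^{2q+1}$ is admissible and $r_n\lesssim n^{-2\beta/(2\beta+q+1)}$. Under (B1), a sample of size
$$n\ge C\big\{\gamma^{-1-(q+1)/(2\beta)}+\gamma^{-1}(\log p+t)\big\}\tag{4.2}$$
suffices, for every $\beta>0$.

Here a margin in conditional mutual information implies (B1), up to a constant. Indeed, the tested marginals are bounded above and below, so the relevant Kullback–Leibler divergences are at most a constant times $h^2$. Also, the Hellinger distance from a bivariate law to the product of its marginals is at most three times its distance to any product law. The claim then follows from (5.1) below.

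For $\beta>1+q/2$, the range treated by Jamshidi et al. (2024), the bound (4.2) improves their $\gamma^{-2}(\log p+t)^2$ in both the margin and the dimension.

**Example 4.3 (Growing degree).** In (4.1), suppose instead that $\phi_{ji}=\sum_{l\ge1}\theta_{jil}\varphi_l$. The $\varphi_l$ are known, $\mathbb E\varphi_l(X_i)^2\le M$, and $|\theta_{jil}|\le Me^{-l/M}$. Keep $D\asymp\log(nq)$ terms, and round the coefficients and $\sigma_j$ to a grid of mesh $1/(nqD)$. This gives $r_n\lesssim q\log^2(nq)/n$, so Corollary 3.5(ii) applies under (B2) and (B3).

These conditions do allow polynomial degree. Take independent blocks of $q+1$ standard normal variables with pairwise correlation $1/2$. Within a block, the partial correlation given $l$ other variables is $1/(l+2)$, so (B3) holds with $\lambda\asymp q^{-2}$.

## 5. Proofs of the Theoretical Results

We repeatedly use an elementary inequality. For joint densities $f(y)k(x\mid y)$ and $\tilde f(y)\tilde k(x\mid y)$,
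$$\int h^2\big(k(\cdot\mid y),\tilde k(\cdot\mid y)\big)f(y)\,dy\le4h^2(fk,\tilde f\tilde k).\tag{5.1}$$
Indeed, the left side is $h^2(fk,f\tilde k)$, and $h(f\tilde k,\tilde f\tilde k)=h(f,\tilde f)\le h(fk,\tilde f\tilde k)$. The triangle inequality gives (5.1).

Four lemmas precede the proofs of the theorems. The first is a version of the oracle inequality for rho-estimators (Baraud and Birgé, 2018), with a short proof for completeness.

**Lemma 5.1.** *Condition on the first half of the sample, and put $N=n/2$ and $h_d=h(s_A,\bar s_d)$. For each fixed $d$, with probability at least $1-e^{-t}$,*
$$h_{\hat d}^2\le48h_d^2+\frac{512\{L(d)+t\}+8}N.$$

*Proof.* Fix $d'$ and put
$$a=\sqrt{\bar s_d},\qquad b=\sqrt{\bar s_{d'}},\qquad\psi=\frac{b-a}{b+a},\qquad e=\sqrt{s_A}-\frac{a+b}2.$$
Then $|\psi|\le1$ and $\int e^2\le(h_d+h_{d'})^2/2$. Expanding $s_A=\{(a+b)/2+e\}^2$ and using $\int(b^2-a^2)=0$, we obtain
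$$\mathbb E\psi=\int(b-a)\sqrt{s_A}+\int\psi e^2\le h_d^2-h_{d'}^2+\tfrac12(h_d+h_{d'})^2\le\tfrac52h_d^2-\tfrac14h_{d'}^2,$$
$$\mathbb E\psi^2\le\tfrac12\int(b-a)^2+2\int e^2\le4(h_d^2+h_{d'}^2).$$
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, it follows that
$$\mathbb E\exp(\psi/32)\le\exp\{(3h_d^2-h_{d'}^2/8)/32\}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$T(d,d')\le3Nh_d^2-Nh_{d'}^2/8+32\{L(d')+t\}\quad\text{for all }d'.$$
On this event, $\Upsilon(d)\le3Nh_d^2+32\{L(d)+t\}$. Since $T$ is antisymmetric, we also have
$$\Upsilon(\hat d)\ge32L(\hat d)-T(d,\hat d)-32L(d)\ge Nh_{\hat d}^2/8-3Nh_d^2-32\{L(d)+t\}.$$
Now use $\Upsilon(\hat d)\le\Upsilon(d)+1$. ∎

The next lemma uses Theorem 5 of Boucheron, Lugosi and Massart (2003). Let $Z$ be a bounded function of independent variables $Y_1,\dots,Y_N$, and let $Z_i'$ be its value when $Y_i$ is replaced by an independent copy $Y_i'$. The theorem gives that if
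$$\sum_i\mathbb E[(Z-Z_i')_+^2\mid Y_1,\dots,Y_N]\le aZ,$$
then $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le a\theta^2\,\mathbb EZ/(1-a\theta)$ for $0<\theta<1/a$.

**Lemma 5.2.** *Let $k(x\mid y)$ be the conditional density of a random vector $X$ given $Y$, and let $f=\mathbb E\,k(\cdot\mid Y)$. Put $\bar f=N^{-1}\sum_{i\le N}k(\cdot\mid Y_i)$, where the $Y_i$ are independent copies of $Y$. For an integrable $w\ge0$, let $\delta=\mathbb P\{k(X\mid Y)>w(X)\}$. Then, with probability at least $1-e^{-t}$,*
$$h^2(f,\bar f)\le4\delta+\frac{2\int w+18t}N.$$

*Proof.* Put $Z=N\int(\bar f-f)^2/(\bar f+f)$. Then $Z\le2N$ and $h^2(f,\bar f)\le Z/(2N)$.

Split $k=k_1+k_2$ with $k_1=k\,1\{k\le w\}$, and split $f$ and $\bar f$ accordingly. Pointwise, $\mathbb E(\bar f_1-f_1)^2\le wf/N$. Also $\mathbb E\int\bar f_2=\int f_2=\delta$. Hence
$$\mathbb EZ\le2N\,\mathbb E\int\frac{(\bar f_1-f_1)^2}f+2N\,\mathbb E\int(\bar f_2+f_2)\le2\int w+4N\delta.$$

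For concentration, note that
$$Z=\max_{|\phi|\le1}\ N\int\{2\phi(\bar f-f)-\phi^2(\bar f+f)\},$$
with maximizer $\phi=(\bar f-f)/(\bar f+f)$. Using this same $\phi$ to bound $Z_i'$ from below gives
$$Z-Z_i'\le\int(2\phi-\phi^2)\{k(\cdot\mid Y_i)-k(\cdot\mid Y_i')\}.$$
As $|2\phi-\phi^2|\le3|\phi|$, Jensen's inequality yields
$$(Z-Z_i')_+^2\le18\int\phi^2\{k(\cdot\mid Y_i)+k(\cdot\mid Y_i')\}.$$
The conditional expectations of the right sides sum to $18N\int\phi^2(\bar f+f)=18Z$. Taking $a=18$ and $\theta=1/36$ gives $\mathbb Ee^{Z/36}\le e^{\mathbb EZ/18}$. Thus $Z\le2\mathbb EZ+36t$ with probability at least $1-e^{-t}$. ∎

**Lemma 5.3.** *Let $A$ and $U$ be disjoint, let $k$ be the conditional density of $X_A$ given $X_U$, and put $w(x_A)=\prod_{j\in A}2w_j(x_j)$. Then $\int w\le(2\Omega_n)^{|A|}$ and*
$$\mathbb P\{k(X_A\mid X_U)>w(X_A)\}\le2|A|/n.$$

*Proof.* Fix $j$ and $U'\subseteq V\setminus\{j\}$. Write $F(x)=s(x\mid X_{V\setminus\{j\}})$ and
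$$G(x)=\mathbb E[F(x)1\{F(x)>w_j(x)\}\mid X_{U'}].$$
Then $s(x\mid X_{U'})\le w_j(x)+G(x)$. Wherever $s(x\mid X_{U'})>2w_j(x)$, we therefore have $s(x\mid X_{U'})\le2G(x)$. By (3.3),
$$\mathbb P\{s(X_j\mid X_{U'})>2w_j(X_j)\}\le2\,\mathbb E\int G\le2/n.$$
Factor $k$ by the chain rule and apply this bound to each factor. ∎

The last lemma shows that one short description is accurate. Inequality (5.2) in its proof is a known subadditivity property (Jayram, 2009; Foster et al., 2024), for which we give a direct argument.

**Lemma 5.4.** *Let $A\subseteq B$. Suppose that either $W=V$ and $J=B\cup\mathrm{ch}(B)$, or $W=J=B=\mathrm{an}(A)$. Let $d$ be the description with $\pi_j=\mathrm{pa}(j)$ and with $g_j$ attaining the minimum in (3.1). Then the conditional density $k$ of $X_A$ given $X_{W\setminus B}$ depends on the conditioning variables only through $X_{\partial d}$, and*
$$\mathbb E\,h^2\big(k(\cdot\mid X_{\partial d}),K_d(\cdot\mid X_{\partial d})\big)\le40|J|r_n,\qquad L(d)/n\le4|J|R_n.$$

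*Proof.* The length bound follows from $L(g_j)\le nr_n$ and $|\pi_j|+3\le4q$.

The set $W$ contains the parents of all its vertices, so $s_W=\prod_{j\in W}f_j$. Put $g_j=f_j$ for $j\in W\setminus J$, and $\tilde s_W=\prod_{j\in W}g_j$. Factors with $j\notin J$ do not involve $x_B$. Consequently, $K_d$ is a version of the conditional density of $X_A$ given $X_{W\setminus B}$ under $\tilde s_W$. For the same reason, $k$ is given by (3.2) with $f_j$ in place of $g_j$.

Let $H_j=h^2\big(f_j(\cdot\mid X_{\mathrm{pa}(j)}),g_j(\cdot\mid X_{\mathrm{pa}(j)})\big)$ and $\Delta=\sum_{j\in W}\mathbb EH_j\le|J|r_n$. Marginalization does not increase $h$, so by (5.1) it suffices to prove
$$h^2(s_W,\tilde s_W)\le10\Delta.\tag{5.2}$$

Number $W$ as $1,\dots,D$ in topological order. Let $M_0=1$ and $M_l=\prod_{j\le l}\sqrt{g_j/f_j}$, evaluated at $X$. Given $X_1,\dots,X_{l-1}$, the mean of $M_l$ is $M_{l-1}(1-H_l)$, and the mean of $M_l^2$ is at most $M_{l-1}^2$.

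Let $\tau$ be the first $l$ with $M_l>2$, or $D$ if there is none. Then
$$1-\mathbb EM_\tau=\sum_l\mathbb E[1\{l\le\tau\}M_{l-1}H_l]\le2\Delta.$$
Since $\mathbb EM_\tau^2\le1$, it follows that $\mathbb E(M_\tau-1)^2\le4\Delta$. On $\{\tau<D\}$ we have $M_\tau>2$, and so $M_\tau\le2(M_\tau-1)^2$. Therefore
$$\mathbb EM_D\ge\mathbb EM_\tau-\mathbb E[M_\tau1\{\tau<D\}]\ge1-10\Delta.$$
As $h^2(s_W,\tilde s_W)=1-\mathbb EM_D$, this proves (5.2). ∎

**Proof of Lemma 2.1.** (a) Let $g$ be a density under which $X_a\perp\!\!\!\perp X_b\mid X_S$. Let $h_z$ be the Hellinger distance between the true conditional law of $(X_a,X_b)$ given $X_S=z$ and its counterpart under $g$, which is a product law. Their total variation distance is at most $\sqrt2h_z$. Comparing the probabilities of $E\times F$, $E\times\mathbb R$ and $\mathbb R\times F$ bounds the absolute conditional covariance by $3\sqrt2h_z$. Square, average, apply (5.1), and take the infimum over $g$. The bound on $\rho_u$ follows by integration.

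(b) Put $v_a(x)=\mathrm{Var}(1\{X_a\le x\}\mid X_S)$, and define $v_b$ likewise. The squared conditional covariance is at most $v_a(x)v_b(y)$. For every $u\ge0$,
$$\int_{|x|>u}v_a(x)\,dx\le\mathbb E[(|X_a|-u)_+\mid X_S].$$
By the Cauchy–Schwarz inequality,
$$\rho-\rho_u\le8\max_{j=a,b}\|(|X_j|-u)_+\|_2\ \max_{j=a,b}\|X_j\|_2.$$
Finally, $\mathbb EX_j^2\le\sigma^2$, and integrating the tail bound $\mathbb P(|X_j|>x)\le2e^{-x^2/\sigma^2}$ gives $\mathbb E(|X_j|-u)_+^2\le2\sigma^2e^{-u^2/\sigma^2}$. ∎

**Proof of Theorem 3.1.** Fix a description $d$. Let $U=\partial d$, let $k$ be the conditional density of $X_A$ given $X_U$, and put
$$e_d=\mathbb E\,h^2\big(k(\cdot\mid X_U),K_d(\cdot\mid X_U)\big),\qquad\bar f=\frac2n\sum_{i\le n/2}k(\cdot\mid X_U^i).$$
By joint convexity of $h^2$, the quantity $h^2(\bar f,\bar s_d)$ is at most an average of $n/2$ independent $[0,1]$-valued variables with mean $e_d$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives
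$$h^2(\bar f,\bar s_d)\le2e_d+2t/n$$
with probability at least $1-e^{-t}$.

If $U$ is empty, then $\bar f=s_A$. Otherwise, Lemmas 5.2 and 5.3, together with $|A|\le2^{|A|}$, give
$$h^2(s_A,\bar f)\lesssim\{(2\Omega_n)^{|A|}+t\}/n$$
with probability at least $1-e^{-t}$. Combine these two bounds with Lemma 5.1, and replace $t$ by $t+\log3$. With probability at least $1-e^{-t}$,
$$h^2(\hat s_A,s_A)\lesssim e_d+\frac{L(d)+1\{\partial d\ne\emptyset\}(2\Omega_n)^{|A|}+t}n.\tag{5.3}$$
This step has not used the DAG.

Now apply Lemma 5.4. The choice $W=V$ and $B=A$ has $|J|\le(q+1)|A|$, and gives the first bound. The choice $B=\mathrm{an}(A)$ has $|J|\le\kappa|A|$ and an empty boundary, and gives the second. Both bounds are deterministic, so we may use the smaller. ∎

**Proof of Theorem 3.2.** There are at most $p^{q+2}$ nonempty sets $A$ with $|A|\le q+2$. Apply Theorem 3.1 to each, with $t+(q+2)\log p$ in place of $t$, and note that $(q+2)(\log p)/n\le3\varepsilon_n$. The distance to a set is 1-Lipschitz, so $|\sqrt{\hat\eta}-\sqrt\eta|\le h(\hat s_A,s_A)$ for $A=\{a,b\}\cup S$. ∎

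**Proof of Theorem 3.3.** Work on the event of Theorem 3.2. Since $\sqrt5-1>1$, every triple with $|S|\le q$ satisfies
$$\eta=0\ \Longrightarrow\ \hat\eta\le\xi,\qquad\qquad\eta\ge\gamma\ \Longrightarrow\ \hat\eta>\xi.\tag{5.4}$$
By (B1), no true edge is removed at levels $0,\dots,q$ of the adjacency search.

Let $a$ and $b$ be nonadjacent, labeled so that $a$ is not a descendant of $b$. Then $\mathrm{pa}(b)$ d-separates them, and it remains in the adjacency set of $b$. By (5.4), the edge between $a$ and $b$ is removed by level $|\mathrm{pa}(b)|\le q$. The search thus reaches the true skeleton, and never queries a set of size greater than $q$.

For an unshielded triple $a-c-b$, the recorded set $S$ has $\hat\eta(a,b\mid S)\le\xi$. By (B1) and (5.4), it d-separates $a$ and $b$. Hence $c\notin S$ exactly when $c$ is a collider. All v-structures are therefore correct, and the orientation rules return the CPDAG. ∎

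**Proof of Theorem 3.4.** By Lemma 2.1, every d-connected triple with $|S|\le m$ has $\rho_u\ge\lambda/2$, and hence $\eta\ge\gamma$. When (5.4) holds, all queries of the oracle run are answered correctly, so mixPC reproduces that run.

It remains to bound $q$ and $\kappa$. The argument is related to the information-based neighborhood bound of Bresler (2015). Fix $j$, and consider either of the following sequences $(i_l,S_l)_{l\le D}$:

- the neighbors of $j$ in any order, with $S_l=\{i_1,\dots,i_{l-1}\}$;
- the ancestors of $j$ other than $j$, in topological order, with $S_l=\mathrm{pa}(i_l)$.

In both cases $|S_l|\le q-1\le m$; in the second, this is because $i_l$ has a child. Also, $S_l$ does not d-separate $i_l$ from $j$, since it blocks neither an edge between them nor, in the second case, a directed path from $i_l$ to $j$. Thus $\rho_u(i_l,j\mid S_l)\ge\lambda/2$.

For fixed $x$ and $y$, define
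$$c_l=\mathrm{Cov}(1\{X_{i_l}\le x\},1\{X_j\le y\}\mid X_{S_l}),$$
$$G_l=c_l\big(1\{X_{i_l}\le x\}-\mathbb P(X_{i_l}\le x\mid X_{S_l})\big).$$
The $G_l$ are centered and orthogonal. For the first sequence this holds because earlier terms are functions of $X_{S_l}$. For the second it follows from the local Markov property, because earlier terms are functions of nondescendants of $i_l$.

Moreover, $\mathrm{Cov}(G_l,1\{X_j\le y\})=\mathbb Ec_l^2$ and $\mathbb EG_l^2\le\mathbb Ec_l^2/4$. Writing $\Sigma=\sum_l\mathbb Ec_l^2$, we get
$$\Sigma=\mathrm{Cov}\Big(\sum_lG_l,\,1\{X_j\le y\}\Big)\le\sqrt\Sigma/4,$$
so $\Sigma\le1/16$. Integrating over $[-u,u]^2$ gives
$$D\lambda/2\le\sum_l\rho_u(i_l,j\mid S_l)\le u^2.\qquad∎$$

**Proof of Corollary 3.5.** We may decrease $\lambda$ so that $\lambda\asymp n^{-v}$. Then $\gamma\asymp n^{-v}/\log n$, and so $\xi\le\gamma/5$ for large $n$.

In case (i), we have $q=n^{o(1)}$ and necessarily $\alpha\le1$. Hence $\varepsilon_n\le n^{-\alpha+o(1)}$. In case (ii), Theorem 3.4 gives $q,\kappa\le n^{v+o(1)}$, so
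$$\varepsilon_n\le q^2\kappa\,n^{-1+o(1)}\le n^{2\min(v,\omega)+v-1+o(1)}.$$
The assumption on $v$ gives $2\min(v,\omega)+2v<1$. In both cases $\varepsilon_n+(\log n)/n=o(\xi)$, and we apply Theorem 3.4 with $t=\log n$. ∎

**Proof of Theorem 3.6.** Let $A\subseteq V_X$. Form $B$ by adding to $A$ every component in (C2) that is adjacent to $A$ in the moral graph. That graph has degree at most $q^2$. Hence $J=B\cup\mathrm{ch}(B)$ satisfies
$$|J|\le(q+1)(1+q^2\ell)|A|\le4q^3\ell|A|.$$
Let $d$ be the description in Lemma 5.4, with $W=V$. Its boundary consists of the moral neighbors of $B$ outside $B$, and by construction none of these is latent. So $d$ is available to the algorithm.

The selection event is determined by $X_{V\setminus B}$. Conditioning on it does not change the conditional density $k$ in Lemma 5.4. Since $k$ depends only on $X_{\partial d}$, it is also the conditional density of $X_A$ given $X_{\partial d}$ under $Q$.

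Conditioning on selection multiplies the expectation of a nonnegative variable by at most $1/\nu$. Thus $e_d\le40|J|r_n/\nu$ under $Q$. Apply (5.3) under $Q$, with a union bound over $|A|\le q'+2$. This yields (5.4) for all $|S|\le q'$. By (C1), mixFCI then reproduces the oracle run. ∎

Both lower bounds use the following standard fact. Suppose that $P_0$ has a different skeleton from each of several alternatives, and let $\bar P$ be a mixture of their $n$-fold products. Then every estimator errs with probability at least $\{1-\mathrm{TV}(P_0^n,\bar P)\}/2$ under one of the models.

**Proof of Theorem 3.7.** We hide the dependence in oscillations of the conditioning variable, as in the lower bounds of Neykov et al. (2021) and Sutherland (2026).

Let $\theta=\sqrt\lambda\le1/8$ and $\chi_0(z)=\mathrm{sign}(z-1/2)$. Let $\chi_1,\dots,\chi_N$ be orthonormal $\pm1$-valued functions on $(0,1)$, such as Walsh functions. On $(0,1)\times\{-1,1\}^2$, define densities for a triple $(Z,X,Y)$ by
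$$s_0=\tfrac14\big(1+\tfrac12x\chi_0(z)\big)\big(1+\tfrac12y\chi_0(z)\big),\qquad s_l=s_0+\tfrac14\theta xy\chi_l(z)\quad(1\le l\le N).$$
The graph of $s_0$ is $X\leftarrow Z\to Y$. The graph of $s_l$ also contains $X\to Y$.

Under $P_0$, take $D=\lfloor p/3\rfloor$ independent triples with density $s_0$, and let any remaining variables be independent and uniform on $(0,1)$. Each of the $DN$ alternatives replaces $s_0$ by one $s_l$ in one triple.

The law of $(Z,X)$ is the same in all cases, so only $N+2$ mechanisms occur. Give each the length $\log(N+2)$. The densities lie between $1/32$ and $19/32$, so $\Omega_n=19$ is admissible.

Next we check the margins. Conditioning on variables in other triples has no effect. Under $s_l$, the conditional covariance of $1\{X=-1\}$ and $1\{Y=-1\}$ given $Z$ is $\theta\chi_l(Z)/4$. Hence $\rho(X,Y\mid Z)=\theta^2=\lambda$.

The other five values of $\rho$ within a triple are positive constants under $s_0$. Each conditions on nothing or on a fair sign, so each changes by $O(\theta)$ under $s_l$, uniformly in $l$. They therefore exceed $\lambda$ if $c_0$ is small enough. This proves (B3), and Lemma 2.1(a) with $u=1$ gives (B1).

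Finally, $\sum_{x,y}1/(16s_0)=16/9$ for almost every $z$. Under $P_0$, the likelihood ratio of an alternative therefore has second moment $1+16\lambda/9$. By orthogonality or independence, the product of the ratios of two distinct alternatives has mean 1. For the uniform mixture,
$$\chi^2(\bar P,P_0^n)\le\frac{e^{2n\lambda}}{DN}\le1.$$
Thus $\mathrm{TV}(P_0^n,\bar P)\le1/2$. ∎

**Proof of Theorem 3.8.** Put $N=n^2$, and consider two DAGs on the vertices $a,b,z_1,\dots,z_N$:
$$\mathcal G_0:\quad a\to z_N\leftarrow b,\qquad z_N\to z_{N-1}\to\dots\to z_1;$$
$$\mathcal G_1:\quad z_1\to\dots\to z_N,\qquad z_N\to a,\quad z_N\to b,\quad a\to b.$$
Each variable is a finite tuple, coded as an integer. The tuples are assembled from the following mutually independent components, where $\oplus$ is addition modulo 2.

1. For each directed path of $\mathcal G_0$ with one or two edges, a separate fair bit is stored at all vertices of the path.
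2. Independent fair bits $B_a$ and $B_b$ are stored at $a$ and $b$ respectively, and $B_a\oplus B_b$ is stored at every $z_l$.
3. Let $I$ be uniform on $\{1,\dots,N\}$, let $\epsilon$ be an independent fair bit, and let $\zeta$ be a further bit. Vertex $a$ stores $(I,\epsilon)$, vertex $b$ stores $\epsilon\oplus\zeta$, and vertex $z_l$ stores $(I,\zeta\,1\{I\le l\})$.

Under $P_0$, the bit $\zeta$ is fair and independent of $(I,\epsilon)$. Under $P_\theta$, for $\theta\in\{0,1\}^N$, we set $\zeta=\theta_I$.

Under $P_0$, each component factorizes according to $\mathcal G_0$. In particular, in components 2 and 3 the entries at $a$ and $b$ are independent, and every other entry is a function of the entries at its parents.

Under $P_\theta$, each component factorizes according to $\mathcal G_1$. The paths in component 1 are reversed. In component 2, the sum is drawn at $z_1$ and copied along the chain. In component 3, $I$ is drawn at $z_1$, and $z_l$ writes $\theta_l$ if $I=l$ and otherwise keeps the current bit, initially 0. In the last two components, $a$ draws a fresh bit, and the entry at $b$ is a function of those at $a$ and $z_N$.

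The mechanism at $z_l$ depends on $\theta$ only through $\theta_l$, and those at $a$ and $b$ do not depend on $\theta$. At most $3p$ mechanisms therefore occur, and we give each the length $\log(3p)$. Every variable takes $O(N)$ values, so $\Omega_n\lesssim n^2$. Also $\kappa\le p$.

To verify (B1), by Lemma 2.1(a) it suffices to find binary functions of the two variables with conditional covariance $\pm1/4$.

- For an edge of $\mathcal G_0$, use its bit from component 1.
- For a pair at distance two other than $\{a,b\}$, d-connection in either graph forces the middle vertex to lie outside $S$. Use the bit of that path.
- For $\{a,b\}$ with $S\ne\emptyset$, use $B_a$ and $B_b$.
- For $\{a,b\}$ with $S=\emptyset$, a margin is needed only under $P_\theta$. There the fair bit $\epsilon\oplus\theta_I$ is a function of each of the two variables.

Now draw $\theta$ uniformly. Given that the $n$ sampled values of $I$ are distinct, the corresponding bits $\theta_I$ are independent and fair, exactly as under $P_0$. The values of $I$ have the same law in all models, so
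$$\mathrm{TV}(P_0^n,\bar P)\le\frac{n^2}{2N}=\frac12.\qquad∎$$

## 6. Discussion

At bounded degree, and away from determinism, learning the equivalence class requires no more data than the usual entropy bound for one mechanism, plus a term logarithmic in $p$. Any structure that lowers this bound carries over to causal discovery, even if the tested marginals do not share it.

The results have four limitations. First, they are statistical: the search over descriptions is not computationally efficient. Second, the threshold must be placed between the estimation error and the margin, as in other uniform guarantees for PC. Third, Theorem 3.7 establishes optimality in the worst case over dictionaries. For a particular class, such as a Hölder ball, testing can be cheaper than estimation, so we do not claim that the exponents in Section 4 are minimax. Fourth, we have not optimized the dependence on $q$ and $\Omega_n$, and the best exponent for polynomially growing degree remains open.

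## Appendix A. Preliminaries

PC-stable (Colombo and Maathuis, 2014) starts from the complete undirected graph and proceeds through levels $l=0,1,\dots$.

1. At the start of level $l$, store the current adjacency set of every vertex.
2. For each ordered adjacent pair $(a,b)$, query the subsets $S$ of size $l$ of the stored set of $a$ that exclude $b$. When independence is declared, delete the edge and record $S$.
3. Stop when no adjacent pair has a subset of the next size available.

Each unshielded triple $a-c-b$ is then oriented as a collider if $c$ is outside the set recorded for $a$ and $b$. Given the correct skeleton and v-structures, the rules of Meek (1995) produce the CPDAG.

FCI-stable adds queries on Possible-D-SEP sets and uses further orientation rules. Our proof uses only the fact that, for a fixed ordering, its next query and its output are determined by the answers received so far.
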